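\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\N}{\mathbb N}\newcommand{\Z}{\mathbb Z}\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}\newcommand{\F}{\mathbb F}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathrm e}\newcommand{\ii}{\mathrm i}
\newcommand{\bk}{{\boldsymbol k}}\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bx}{{\boldsymbol x}}\newcommand{\by}{{\boldsymbol y}}
\newcommand{\ba}{{\boldsymbol\alpha}}\newcommand{\bP}{{\boldsymbol P}}
\newcommand{\bS}{{\boldsymbol S}}\newcommand{\OO}{\mathcal O}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{median}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
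\numberwithin{equation}{section}\numberwithin{table}{section}

\title{A uniform sparse FFT on random rank-1 lattices\\
and the number of lattices it requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
K\"ammerer, Krahmer and Volkmer showed that $\OO(\log|\Gamma|)$ random rank-1
lattices identify, with high probability, one fixed set of $s$ active frequencies
in an arbitrary candidate set $\Gamma\subset\Z^d$. We study how many lattices are
needed when a single draw has to serve all trigonometric polynomials on $\Gamma$,
with the $\ell_2/\ell_1$ error bound of compressive sensing. The lattices have a
common prime size $M$, modulo which the candidates are distinct.

For $M$ at least a large constant times $s$, iterating their median algorithm
achieves this with $\OO(\sqrt s\,\log|\Gamma|/\log(M/s))$ lattices. It is stable
under noise and tolerates arbitrary corruption of an eighth of the lattices.
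Conversely, for large $s\le M$ and every $\Gamma$ with $|\Gamma|\ge M^3$, any
method needs $\Omega(\sqrt s\,\log|\Gamma|/\log M)$ random lattices. In this range
the order is therefore exact once $M\ge s^{1+\gamma}$ for a fixed $\gamma>0$. A
variant with shifted lattices avoids scanning $\Gamma$ after a preprocessing step.

For smaller lattices we find a staircase. Up to logarithmic factors,
$\sqrt{sM^j}$ random lattices suffice for $\ell_1$ minimization when
$M^j\le s<M^{j+1}/18$. On the full grid $\{0,\dots,M-1\}^d$ with $d\ge j+2$, no
choice of generating vectors achieves a smaller order.
\end{abstract}

\section{Introduction}

Sampling nodes are often chosen once and then used for many functions, some of
which depend on earlier computations with the same nodes. A guarantee for each
fixed function does not cover this situation. This paper is about guarantees that
hold for all functions at once, on the sampling sets that underlie
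high-dimensional sparse fast Fourier transforms (FFTs).

Let $\Gamma\subset\Z^d$, $2\le|\Gamma|<\infty$, be a set of frequency candidates.
Let $\Pi_\Gamma$ be the space of trigonometric polynomials
$p(\bx)=\sum_{\bk\in\Gamma}\hat p_\bk\e^{2\pi\ii\bk\cdot\bx}$, with the
$L_2(\T^d)$ norm $\|p\|_2=\|\hat p\|_2$. For $s\in\N$ we put
$\sigma_s(p):=\min_{|I|\le s}\sum_{\bk\notin I}|\hat p_\bk|$. We call a sampling
set \emph{$(s,K)$-universal} if some map, efficient or not, turns the sampling
values of every $p\in\Pi_\Gamma$ into a polynomial $\tilde p$ with
\begin{equation}\label{eq:l2l1}
\|p-\tilde p\|_2\le K\,\frac{\sigma_s(p)}{\sqrt s}.
\end{equation}
This is the $\ell_2/\ell_1$ bound of compressive sensing. It includes exact
recovery of all $s$-sparse polynomials. Independent random nodes achieve it with
$s$ samples up to logarithmic factors \cite{CT,RV,HR}, but the associated
reconstruction methods process the whole candidate set.

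Fast methods use structured nodes, in particular rank-1 lattices
\[
\Lambda(\bz,M):=\{j\bz/M\bmod\boldsymbol 1\colon j=0,\dots,M-1\},
\]
each of which is handled by a single one-dimensional FFT.
Table~\ref{tab} lists some results. The algorithms in \cite{Iwe,Mo,GIKV}, and the
univariate ones in \cite{LN}, have uniform guarantees. Their analysis bounds how
often any two frequencies can be confused, and their sample complexity is
quadratic in $s$.

\begin{table}[tb]
\centering\small
\begin{tabular}{p{2.3cm}p{2.7cm}p{4.7cm}p{4.1cm}}
\toprule
method & samples & arithmetic operations & comments\\
\midrule
\cite{HR} & $s\log^2 s\log|\Gamma|$ & polynomial in $|\Gamma|$
 & uniform, unstructured\\
\cite{Iwe} & $d^4s^2\log^4(dN_\Gamma)$ & $d^4s^2\log^4(dN_\Gamma)$
 & uniform, full grid\\
\cite{Mo} & $d^3s^2N_\Gamma\log N_\Gamma$ & $d^3s^2N_\Gamma^2\log N_\Gamma$
 & uniform, prime grid\\
\cite{GIKV} & $ds^2\log^{\OO(1)}|\Gamma|$ & $ds^2\log^{\OO(1)}|\Gamma|$
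 & uniform, preprocessing\\
\cite{KKV} & $s\log|\Gamma|$ & $(s\log s+d|\Gamma|)\log|\Gamma|$
 & one fixed support\\
Theorem~\ref{thm:main} & $s^{3/2}\log|\Gamma|$
 & $d|\Gamma|\sqrt s\,\log|\Gamma|\log s$ & uniform\\
Theorem~\ref{thm:sub} & $s^{3/2}\log^2|\Gamma|$
 & $s^{3/2}(d+\log|\Gamma|)\log|\Gamma|\log s$ & uniform, preprocessing\\
\bottomrule
\end{tabular}
\caption{Orders of complexity, where $N_\Gamma$ is the edge length of the smallest
cube containing $\Gamma$. The last three rows assume
$N_\Gamma\lesssim s\le|\Gamma|$, and the last two use $\OO(\log s)$ sweeps. The
nodes in the first row and in the last three rows are random.}\label{tab}
\end{table}

K\"ammerer, Krahmer and Volkmer \cite{KKV}, building on \cite{Kae}, use the
following scheme. Let $P^\Gamma$ be the set of primes modulo which the elements of
$\Gamma$ are distinct; it contains all primes above $N_\Gamma$. Fix
$M\in P^\Gamma$ and draw $\bz_1,\dots,\bz_L$ independently and uniformly from
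$\{0,\dots,M-1\}^d$. We refer to the sets $\Lambda(\bz_\ell,M)$ as \emph{$L$
random lattices of size $M$}. For $M\gtrsim s$ and $L\gtrsim\log|\Gamma|$, taking
medians over the lattices recovers, with high probability, all polynomials with one
fixed support of size $s$. General results on sampling in random blocks, such as
\cite{BBW}, also concern a fixed signal.

Our main result determines the price of uniformity for this scheme. We allow
perturbed data $f_{\ell,j}=p(j\bz_\ell/M)+\epsilon_{\ell,j}$ and write
$\eta_\ell:=(\frac1M\sum_j|\epsilon_{\ell,j}|^2)^{1/2}$. The letter $C$ denotes
absolute constants.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $s\in\N$ and $M\in P^\Gamma$, and consider $L$ random lattices of size $M$.
\begin{enumerate}
\item[(i)] Let $M\ge10^6s$ and $\delta\in(0,1)$, and let $L$ be odd with
\begin{equation}\label{eq:L}
L\ge C\,\frac{\sqrt s\,\ln|\Gamma|-\ln\delta}{\ln(M/s)}.
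\end{equation}
With probability at least $1-\delta$, the following holds simultaneously for all
$p\in\Pi_\Gamma$, all $\eta\ge0$, and all perturbations with $\eta_\ell\le\eta$
for at least $7L/8$ of the lattices. After $T$ sweeps, Algorithm~\ref{alg} returns
a $2s$-sparse polynomial $\tilde p$ with
\begin{equation}\label{eq:err}
\|p-\tilde p\|_2\le2^{-T}\|p\|_2+6\,\frac{\sigma_s(p)}{\sqrt s}+25\,\eta .
\end{equation}
If $p$ is $s$-sparse, $\eta=0$ and $T>\log_2s$, then $\tilde p=p$. The algorithm
uses $\OO(LM\log M+TdL|\Gamma|)$ arithmetic operations.
\item[(ii)] Let $K\ge1$, $256K^2<s\le M$, $|\Gamma|\ge M^3$, and
\[
L\le\frac{\sqrt s\,\ln|\Gamma|}{96K\,\ln M}.
\]
With probability at least $1-M^{-1/2}$, the union of the lattices is not
$(s,K)$-universal.
\end{enumerate}
\end{theorem}

\begin{remark}
Passing to an accumulation point of the iterates shows that the lattices in (i)
are $(s,6)$-universal. Hence, for fixed $\gamma>0$, large $s$ and
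$s^{1+\gamma}\le M\le|\Gamma|^{1/3}$, the number of random lattices required is of
exact order $\sqrt s\,\log_M|\Gamma|$. This holds in every dimension and whatever
the shape of $\Gamma$. For $M\asymp s$ the two bounds differ by a factor
$\OO(\log s)$.
\end{remark}

In Section~\ref{sec:sub} we remove the factor $|\Gamma|$ from the running time by
sampling along $\OO(\log|\Gamma|)$ shifted copies of each lattice.

In high dimensions $N_\Gamma$ is often much smaller than $s$, so that lattices with
fewer than $s$ nodes are admissible. Our second result covers every prime size. Let
$\lambda_M(t):=M^{\lfloor\log_Mt\rfloor}$ be the largest power of $M$ not exceeding
$t$.

\begin{theorem}[All prime lattice sizes]\label{thm:stair}
Let $s\in\N$ and $M\in P^\Gamma$.
\begin{enumerate}
\item[(i)] Let $\lambda:=\lambda_M(18s)$ and $\delta\in(0,1)$, and consider
\[
L\ge C\sqrt{s\lambda}\;\ln^2(2\lambda)\,\ln(|\Gamma|/\delta)
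\]
random lattices of size $M$. With probability at least $1-\delta$, the following
holds for all $p\in\Pi_\Gamma$, all $\eta\ge0$, and all perturbations with
$\frac1L\sum_\ell\eta_\ell^2\le\eta^2$. If $\tilde p$ minimizes $\|\hat q\|_1$
among the $q\in\Pi_\Gamma$ with
$\frac1{LM}\sum_{\ell,j}|q(j\bz_\ell/M)-f_{\ell,j}|^2\le\eta^2$, then
\[
\|p-\tilde p\|_2\le\max\{2\sigma_s(p)/\sqrt s,\;32\eta\}.
\]
\item[(ii)] Let $\Gamma=\{0,\dots,M-1\}^d$ and $K\ge1$. If a union of $L$ rank-1
lattices of size $M$, with arbitrary generating vectors, is $(s,K)$-universal, then
\[
L\ge\frac{d-1-\lfloor\log_Ms\rfloor}{6K}\,\sqrt{s\,\lambda_M(s)}.
\]
\end{enumerate}
\end{theorem}

Consider the full grid with $d\ge2+2\log_Ms$, and fix $K$ and $\delta$. Unless a
power of $M$ lies in $(s,18s]$, the two bounds differ by a factor
$\OO(\log^2(2s)\log M)$, which does not depend on $d$. So the number of lattices
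grows like a square root between consecutive powers of $M$ and jumps by about
$\sqrt M$ near each power. In terms of samples, fix $r\in\N$ and suppose that the
least prime with $M^r>18s$ lies in $P^\Gamma$. Then part (i) uses $s^{1+1/(2r)}$
samples up to logarithmic factors. On the full grid as above, part (ii) gives the
matching bound $LM\gtrsim s\sqrt M$.

The closest earlier work is by Lund and Potukuchi \cite{LP}. They show that
$\OO(\sqrt s\log|\Gamma|)$ random coordinates of a code with $|\Gamma|$ words and
sufficiently large distance form an expander for sets of size $s$. Their proof
passes to a random subset of size about $\sqrt s$, a device that also appears in
\cite{KT}. Together with the theory of expander matrices \cite{BGIKS,BIR}, such
expansion yields exact recovery and an $\ell_1/\ell_1$ bound. It does not yield
\eqref{eq:l2l1}; see \cite{GMM} for this obstruction in random sparse matrices. We
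use a weighted form of their subsampling. Our lower bounds show that, for
\eqref{eq:l2l1}, the square root is the true order.

Those lower bounds do not apply if one asks only for exact recovery or for an
$\ell_1/\ell_1$ bound. Whether polylogarithmically many random lattices of size
$M\asymp s$ then suffice is closely related to a conjecture in \cite{LP}, and we do
not settle it. Expansion with so few linear forms is known for generic real
directions \cite{MPS} and for exponentially large primes \cite{HS}. Our lower bounds
also do not cover composite lattice sizes. The constants have not been optimized,
and we report no numerical experiments.

\section{Reconstructing all sparse trigonometric polynomials from one set of random
rank-1 lattices}

\subsection{Aliasing and medians -- background and previous works}

For a generating vector $\bz$ and $x\in\C^\Gamma$ we define the aliased
coefficients
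\[
(H_\bz x)(b):=\sum_{\bk\in\Gamma\colon\bk\cdot\bz\equiv b\ (\mathrm{mod}\ M)}x_\bk,
\qquad b=0,\dots,M-1.
\]
We abbreviate $H_\ell:=H_{\bz_\ell}$ and $h_\ell(\bk):=\bk\cdot\bz_\ell\bmod M$, and
we call the fibers of $h_\ell$ \emph{classes}. The samples of $p$ along
$\Lambda(\bz,M)$ are the inverse discrete Fourier transform of $H_\bz\hat p$.
Therefore
\begin{equation}\label{eq:pars}
\|H_\bz\hat p\|_2^2=\frac1M\sum_{j=0}^{M-1}|p(j\bz/M)|^2,
\end{equation}
and one FFT of the perturbed data gives
\begin{equation}\label{eq:g}
g_\ell(b):=\frac1M\sum_{j=0}^{M-1}f_{\ell,j}\e^{-2\pi\ii jb/M}
=(H_\ell\hat p)(b)+\xi_\ell(b),\qquad\|\xi_\ell\|_2=\eta_\ell .
\end{equation}
We say that $\bk$ and $\bk'$ \emph{alias}, written $\bk\sim_\ell\bk'$, if
$\bk\ne\bk'$ and $h_\ell(\bk)=h_\ell(\bk')$. For a random lattice of size
$M\in P^\Gamma$, two distinct candidates alias with probability $1/M$. A lattice is
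\emph{reconstructing} for $W\subset\Gamma$ if no two elements of $W$ alias.

The method of \cite{KKV} estimates $\hat p_\bk$ by the median of the numbers
$g_\ell(h_\ell(\bk))$, taken separately for real and imaginary parts. A single
application cannot be uniform if $L\le s$ and $|\Gamma|>LM$. In that case some $\bk$
has an aliasing partner on every lattice. Putting unit coefficients on one partner
per lattice makes $\bk$ a false positive.

The restricted isometry property fails as well, for the reason given in \cite{Cha}.
If $|\Gamma|\ge sM$, some class of $h_1$ contains $s$ candidates. Their indicator
vector $x$ satisfies $\frac1L\sum_\ell\|H_\ell x\|_2^2\ge\frac sL\|x\|_2^2$. Thus
both standard approaches require $L\gtrsim s$.

\subsection{New approach and uniform reconstruction guarantee}

We apply the median estimate repeatedly to the residual, see Algorithm~\ref{alg}.
Iteration is suggested in the numerical section of \cite{KKV}, and the resulting
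loop has the form of sparse matching pursuit \cite{BIR}. Our analysis uses only the
following property, which concerns sets of about $\sqrt s$ frequencies. Put
$a:=\lceil2\sqrt s\,\rceil\le3\sqrt s$.
\begin{quote}
(R)\quad For every $W\subset\Gamma$ with $|W|\le2a$, at most $10^{-4}L$ of the
lattices are not reconstructing for $W$.
\end{quote}

\begin{algorithm}[tb]
\caption{Uniform reconstruction by iterated medians.}\label{alg}
Input: $\Gamma$, $s$, number of sweeps $T$, lattices $\Lambda(\bz_\ell,M)$ with $L$
odd, data $f_{\ell,j}$.
\begin{algorithmic}[1]
\State Compute $g_1,\dots,g_L$ from \eqref{eq:g} by FFTs, and set
$c:=0\in\C^\Gamma$.
\For{$t=1$ to $T$}
\State Update the residuals $r_\ell:=g_\ell-H_\ell c$, $\ell=1,\dots,L$.
\State\label{line:med} Set $v_\bk:=c_\bk+\med_\ell\Re r_\ell(h_\ell(\bk))
+\ii\,\med_\ell\Im r_\ell(h_\ell(\bk))$ for all $\bk\in\Gamma$.
\State Obtain $c$ from $v$ by keeping $2s$ entries of largest modulus.
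\EndFor
\end{algorithmic}
Output: the polynomial $\tilde p$ with Fourier coefficients $c$.\\
Computational complexity: $\OO(LM\log M+TdL|\Gamma|)$.
\end{algorithm}

\begin{lemma}\label{lem:R}
Under the assumptions of Theorem~\ref{thm:main}(i), property \textup{(R)} holds with
probability at least $1-\delta$.
\end{lemma}
\begin{proof}
It suffices to consider the at most $|\Gamma|^{6\sqrt s}$ sets $W$ of size
$\min\{2a,|\Gamma|\}$. One lattice fails for a given $W$ with probability at most
$2a^2/M\le18s/M$. Let $i:=\lceil10^{-4}L\rceil$. The probability that at least $i$
lattices fail for $W$ is at most
\[
\binom Li\Big(\frac{18s}M\Big)^i\le\Big(18\,\e\cdot10^4\,\frac sM\Big)^i
\le\Big(\frac sM\Big)^{i/20},
\]
because $(M/s)^{19/20}\ge10^{5.7}>18\,\e\cdot10^4$. A union bound and \eqref{eq:L}
complete the proof.
\end{proof}

For nonnegative weights $\omega$ on $\Gamma$ we define the aliasing mass
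\[
Q_\ell(\omega):=\sum_{\{\bk,\bk'\}\colon\bk\sim_\ell\bk'}\omega_\bk\omega_{\bk'},
\]
where the sum runs over unordered pairs. The next lemma extends (R) to weights with
arbitrarily large support.

\begin{lemma}\label{lem:Q}
Assume \textup{(R)} and put $\tau:=1/100$. If $\omega\in[0,1]^\Gamma$ and
$\|\omega\|_1\le2\sqrt s$, then $Q_\ell(\omega)\le\tau$ for at least $7L/8$ indices
$\ell$.
\end{lemma}
\begin{proof}
Let the random set $W$ contain each $\bk$ independently with probability
$\omega_\bk/(1+\omega_\bk)$. Put $X:=|W|/a$. Then $\EE X^2\le(a^2+a)/a^2\le2$. Split
$W$ into $m:=\max\{2,\lceil X\rceil\}$ parts of size at most $a$. Every aliasing
pair lies in a union of two parts, and $\binom m2\le1+X^2$. By (R), the expected
number of lattices that are not reconstructing for $W$ is at most
$3\cdot10^{-4}L$.

Now fix $\ell$ with $Q:=Q_\ell(\omega)>\tau$. For a class $b$, let $e_1(b)$ and
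$e_2(b)$ be the first two elementary symmetric functions of its weights. Then
$\sum_be_2(b)=Q$. Since the weights are at most one, $e_1(b)^2\le e_1(b)+2Q$, and so
$e_1(b)\le1+\sqrt{2Q}$. The set $W$ meets $b$ at most once with probability
\[
\frac{1+e_1(b)}{\prod_{\bk\in b}(1+\omega_\bk)}
\le\Big(1+\frac{e_2(b)}{1+e_1(b)}\Big)^{-1}.
\]
The classes are independent. Hence lattice $\ell$ is reconstructing for $W$ with
probability at most
\[
\Big(1+\frac Q{2+\sqrt{2Q}}\Big)^{-1}\le\Big(1+\frac\tau3\Big)^{-1}\le1-\frac\tau4 .
\]
The number of such $\ell$ is therefore at most $12\cdot10^{-4}L/\tau<L/8$.
\end{proof}

\begin{remark}
Take $\omega=|\hat p|/\|p\|_2$. By \eqref{eq:pars}, every $s$-sparse $p$ satisfies a
Marcinkiewicz--Zygmund inequality with constants $1\pm1/50$ on each of at least
$7L/8$ lattices. The restricted isometry property fails only because of the
remaining lattices, which depend on $p$.
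\end{remark}

The next lemma analyzes one sweep. In its application, $u$ is the current error and
$E$ is the error made in estimating $u$. We write $x_J$ for the restriction of a
vector $x$ to $J$.

\begin{lemma}\label{lem:sweep}
Assume \textup{(R)}. Let $u,E\in\C^\Gamma$ and $\xi_1,\dots,\xi_L\in\C^M$, with
$\|\xi_\ell\|_2\le\eta$ for at least $7L/8$ indices. Suppose that for each
$\bk\in\Gamma$ at least $L/2$ indices $\ell$ satisfy
\begin{equation}\label{eq:A}
|E_\bk|\le2A_{\ell,\bk},\qquad
A_{\ell,\bk}:=\sum_{\bk'\sim_\ell\bk}|u_{\bk'}|+|\xi_\ell(h_\ell(\bk))| .
\end{equation}
\begin{enumerate}
\item[(a)] If $\|u\|_\infty\le\nu$ and $\|u\|_1\le2\sqrt s\,\nu$, then
$\|E_J\|_2\le\frac14\nu+\frac{25}4\eta$ for all $J$ with $|J|\le4s$.
\item[(b)] If $\eta=0$ and $|\supp u|\le s$, then $|\supp E|\le\frac12|\supp u|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given weights $\omega$ as in Lemma~\ref{lem:Q}, let $\mathcal G$ be the set of all
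$\ell$ with $Q_\ell(\omega)\le\tau$ and $\|\xi_\ell\|_2\le\eta$. Then
$|\mathcal G|\ge3L/4$. For each $\bk$, inequality \eqref{eq:A} thus holds for at
least $|\mathcal G|-L/2\ge|\mathcal G|/3$ indices in $\mathcal G$.

(a) We may assume $\nu>0$ and $E_J\ne0$. Put $w:=|E_J|/\|E_J\|_2$ and
$\omega:=\frac12(w+|u|/\nu)$. These weights are admissible, since
$\|w\|_1\le2\sqrt s$. We have
\[
4\omega_\bk\omega_{\bk'}\ge w_\bk w_{\bk'}
+(w_\bk|u_{\bk'}|+w_{\bk'}|u_\bk|)/\nu .
\]
For $\ell\in\mathcal G$ it follows that
\[
\sum_\bk w_\bk\sum_{\bk'\sim_\ell\bk}|u_{\bk'}|\le4\tau\nu,\qquad
\|H_\ell w\|_2^2=1+2Q_\ell(w)\le1+8\tau .
\]
Moreover $\sum_\bk w_\bk|\xi_\ell(h_\ell(\bk))|\le\|H_\ell w\|_2\,\eta$ by the
Cauchy--Schwarz inequality. Consequently
\[
\|E_J\|_2=\sum_\bk w_\bk|E_\bk|
\le\frac6{|\mathcal G|}\sum_{\ell\in\mathcal G}\sum_\bk w_\bk A_{\ell,\bk}
\le24\tau\nu+6\sqrt{1+8\tau}\,\eta\le\frac\nu4+\frac{25}4\eta .
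\]

(b) Let $n:=|\supp u|$. If $n=0$, then $E=0$ by \eqref{eq:A}. Otherwise suppose that
there is $J\subset\supp E$ with $|J|=\lfloor n/2\rfloor+1\le n$. Let $\omega$ equal
$n^{-1/2}$ on $J\cup\supp u$ and zero elsewhere. For $\ell\in\mathcal G$ this set
contains at most $\tau n$ aliasing pairs, so at most $2\tau n$ elements of $J$ alias
with an element of $\supp u$. By \eqref{eq:A}, each element of $J$ does so for at
least a third of the indices in $\mathcal G$. Hence $|J|\le6\tau n$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:R} we may assume (R). Let $c^t$ be the vector $c$ after $t$
sweeps, and put $u:=\hat p-c^t$. Let $v$ be the vector computed in the next sweep,
and put $E:=v-\hat p$. By \eqref{eq:g},
$|r_\ell(h_\ell(\bk))-u_\bk|\le A_{\ell,\bk}$. The real and imaginary parts of
$E_\bk$ are the medians of the corresponding parts of these deviations. One of the
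two has modulus at least $|E_\bk|/\sqrt2$. At least half of the deviations are as
large in modulus, so \eqref{eq:A} holds for at least $L/2$ indices.

Let $S$ index the $\min\{2s,|\Gamma|\}$ largest entries of $\hat p$, and write
$\sigma:=\sigma_s(p)$. Then
\[
\|\hat p_{\Gamma\setminus S}\|_1\le\sigma,\qquad
\|\hat p_{\Gamma\setminus S}\|_\infty\le\sigma/s,\qquad
\|\hat p_{\Gamma\setminus S}\|_2\le\sigma/\sqrt s .
\]
Put $\rho_t:=\|\hat p_S-c^t\|_2$. The vector $\hat p_S-c^t$ is $4s$-sparse, so
Lemma~\ref{lem:sweep}(a) applies with $\nu:=\rho_t+\sigma/\sqrt s$. Let
$J:=S\cup\supp c^{t+1}$. Since $c^{t+1}$ is a best $2s$-term approximation of $v_J$,
\[
\rho_{t+1}\le2\|v_J-\hat p_S\|_2\le2\|E_J\|_2+\frac{2\sigma}{\sqrt s}
\le\frac{\rho_t}2+\frac52\,\frac\sigma{\sqrt s}+\frac{25}2\eta .
\]
Thus $\rho_T\le2^{-T}\|p\|_2+5\sigma/\sqrt s+25\eta$. Adding
$\|\hat p_{\Gamma\setminus S}\|_2$ gives \eqref{eq:err}.

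Let $p$ be $s$-sparse and $\eta=0$. As long as $|\supp u|\le s$,
Lemma~\ref{lem:sweep}(b) shows that $v=\hat p+E$ is $2s$-sparse. Then $c^{t+1}=v$,
and the new error $-E$ has at most half as many nonzero entries as $u$. After more
than $\log_2s$ sweeps it vanishes.

The FFTs cost $\OO(LM\log M)$ operations. With residuals updated in place and
linear-time selection, each sweep costs $\OO(dL|\Gamma|)$.
\end{proof}

\begin{remark}
The proof uses only that the lattices are independent and that two candidates alias
with probability at most $1/(10^6s)$. Under these two conditions,
$L\ge C(\sqrt s\ln|\Gamma|-\ln\delta)$ lattices of any sizes suffice. If
$N_\Gamma\gg s$, one can draw each size uniformly from the primes in $(m,2m]$, where
$m=Cs\ln(2+N_\Gamma)$. There are $\Omega(m/\ln m)$ such primes, and at most
$\log_mN_\Gamma$ of them divide a given nonzero coordinate of $\bk-\bk'$. For fixed
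$\delta$ this gives $\OO(s^{3/2}\log|\Gamma|\log(2+N_\Gamma))$ samples for every
candidate set.
\end{remark}

\subsection{A lower bound for every large candidate set}

We show that a typical monomial has the same samples as a polynomial whose
coefficients are spread out and have small $\ell_1$ norm. Merging the lattices into
groups produces the factor $\log_M|\Gamma|$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $n:=|\Gamma|$, $r:=\lfloor\frac13\log_Mn\rfloor\ge\frac16\log_Mn$, $D:=M^r$ and
$G:=\lceil L/r\rceil$. The assumptions give $D^3\le n$ and
\begin{equation}\label{eq:G}
G<\frac{\sqrt s}{16K}+1<\frac{\sqrt s}{8K}.
\end{equation}
Additional nodes preserve universality, so we may assume $L=Gr$. Divide the lattices
into $G$ groups of size $r$. The maps $h_\ell$ of group $g$ combine to a map
$\Gamma\to\F_M^r$, under which two distinct candidates collide with probability
$1/D$. Let $n^g_b$, $b\in\F_M^r$, be the sizes of its fibers. For $g\ne g'$, let
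$n^{gg'}_{bb'}$ be the sizes of the intersections of fibers.

Counting colliding pairs shows that the nonnegative random variables
\[
\sum_b\Big(n_b^g-\frac nD\Big)^2\qquad\text{and}\qquad
\sum_{b,b'}\big(n^{gg'}_{bb'}\big)^2-\frac{n^2}{D^2}
\]
have expectation at most $n$. By Markov's inequality,
\begin{equation}\label{eq:bal}
n_b^g\ge\frac n{2D}\quad\text{for all }g,b,\qquad
\sum_{g\ne g'}\sum_{b,b'}\big(n^{gg'}_{bb'}\big)^2\le\frac{2G^2n^2}{D^2},
\end{equation}
except with probability at most $(4G+1)D^2/n\le5G/M\le M^{-1/2}$. Assume
\eqref{eq:bal}.

Let $\bP_g$ be the orthogonal projection of $\C^\Gamma$ that averages over the fibers
of group $g$. Let $\bP$ be the orthogonal projection onto the sum of their ranges,
and put $\bS:=\sum_g\bP_g$. Then $\bS\bP=\bS$ and $\tr\bP\le\tr\bS\le GD\le n/2$.
In the Frobenius norm,
\[
\|\bS-\bP\|_F^2=\tr\bS^2-2\tr\bS+\tr\bP\le\sum_{g\ne g'}\tr(\bP_g\bP_{g'})
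=\sum_{g\ne g'}\sum_{b,b'}\frac{(n^{gg'}_{bb'})^2}{n^g_b\,n^{g'}_{b'}}\le8G^2 .
\]
Each column of $\bS$ has $\ell_1$ norm $G$. For the unit vectors $e_\bk$ we obtain
\[
\sum_{\bk\in\Gamma}\|\bP e_\bk\|_1\le nG+n\|\bS-\bP\|_F\le4nG .
\]

The range of $\bP$ contains the indicator vector of every class of every lattice.
Hence $H_\ell\bP e_\bk=H_\ell e_\bk$ for all $\ell$, and the polynomials with
coefficients $e_\bk$ and $\bP e_\bk$ have the same samples. A map satisfying
\eqref{eq:l2l1} must return the first of them, which is $1$-sparse. Applying
\eqref{eq:l2l1} to the second gives
\[
1-\bP_{\bk\bk}\le\|e_\bk-\bP e_\bk\|_2\le K\|\bP e_\bk\|_1/\sqrt s .
\]
Summation over $\bk$ yields $n/2\le4KnG/\sqrt s$, which contradicts \eqref{eq:G}.
\end{proof}

\section{A uniform sparse FFT for high-dimensional data}\label{sec:sub}

\subsection{Locating frequencies by shifts -- background and previous works}

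In high dimensions, line~\ref{line:med} of Algorithm~\ref{alg} is too expensive. A
frequency that dominates its class can instead be read off from the phases of shifted
samples. This technique is standard, see for example \cite{Mo,LN,GIKV}. We show that
it fits the hypothesis of Lemma~\ref{lem:sweep}. Exponentials, arguments and rounding
count as arithmetic operations.

Write $|t|_\T$ for the distance from $t$ to $\Z$. We need a point $\ba\in\T^d$ and an
integer $R=\OO(\log|\Gamma|)$ such that
\begin{equation}\label{eq:sep}
|(\bk-\bk')\cdot\ba|_\T\ge2^{-R}\qquad\text{for all distinct }\bk,\bk'\in\Gamma .
\end{equation}
We also need a look-up which, given $\theta$, finds a candidate minimizing
$|\bk\cdot\ba-\theta|_\T$ in $\OO(d+R)$ operations.

For a translate of $\{0,\dots,N\}^d$, take $\alpha_t:=(N+1)^{-t}$, $t=1,\dots,d$. The
look-up then extracts digits in base $N+1$, and no table is needed. For general
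$\Gamma$, a uniformly random $\ba$ satisfies \eqref{eq:sep} with
$R=\lceil\log_2(2|\Gamma|^2)\rceil$ with probability at least $1/2$. Sorting the
numbers $\bk\cdot\ba\bmod1$ checks this and provides the look-up. This preprocessing
is done once and takes $\OO(|\Gamma|(d+\log|\Gamma|))$ expected operations.

Put $\by_0:=\boldsymbol0$ and $\by_i:=2^{i-1}\ba$ for $i=1,\dots,R$.

\begin{lemma}\label{lem:loc}
There is a procedure that maps $(\zeta_0,\dots,\zeta_R)\in\C^{R+1}$ to a candidate in
$\OO(d+R)$ operations and has the following property. If $\bk\in\Gamma$ and $u\in\C$
satisfy $|\zeta_i-u\,\e^{2\pi\ii\bk\cdot\by_i}|<|u|/2$ for all $i$, it returns $\bk$.
\end{lemma}
\begin{proof}
If some $\zeta_i$ vanishes, return any candidate. Otherwise put
$\varphi_i:=\arg(\zeta_i/\zeta_0)/(2\pi)$ and $\theta_1:=\varphi_1$. Let
$\theta_{i+1}$ be the solution of $2^it\equiv\varphi_{i+1}\pmod1$ closest to
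$\theta_i$, and apply the look-up to $\theta_R$.

Under the hypothesis, each $\arg\zeta_i$ has error less than $\pi/6$. With
$\theta:=\bk\cdot\ba$ this gives $|\varphi_i-2^{i-1}\theta|_\T<1/6$. We claim that
$|\theta_i-\theta|_\T<2^{-i}/3$, which is true for $i=1$. The solutions considered in
the next step are $2^{-i}$ apart, and one of them is within $2^{-i}/6$ of $\theta$.
That solution is closer than $2^{-i}/2$ to $\theta_i$, so it is selected. The claim
follows by induction, and \eqref{eq:sep} identifies $\bk$.
\end{proof}

\subsection{Sample complexity and computational complexity}

We sample along all shifted lattices $\Lambda(\bz_\ell,M)+\by_i$. The shift
multiplies each coefficient by $\e^{2\pi\ii\bk\cdot\by_i}$, and we maintain the
corresponding residuals $r_{\ell,i}$. In each sweep we apply Lemma~\ref{lem:loc} to
$(r_{\ell,i}(b))_{i=0}^R$ for all $\ell$ and $b$. Lattice $\ell$ \emph{votes} for the
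returned $\bk$ if $h_\ell(\bk)=b$. We execute line~\ref{line:med}, with the residuals
$r_{\ell,0}$, only for frequencies with more than $L/2$ votes. For all others we keep
$v_\bk:=c_\bk$.

\begin{theorem}\label{thm:sub}
Let $M$, $L$ and $\delta$ be as in Theorem~\ref{thm:main}(i), and let $\ba$ and the
look-up be given. With probability at least $1-\delta$, the following holds for all
$p\in\Pi_\Gamma$ and all perturbations whose root mean square is at most $\eta$ on
every shifted copy of at least $7L/8$ lattices. The modified algorithm satisfies
\eqref{eq:err} with $\sqrt{R+1}\,\eta$ in place of $\eta$. It returns $p$ if $p$ is
$s$-sparse, $\eta=0$ and $T>\log_2s$. It uses $(R+1)LM$ samples and
\[
\OO\big(LM(\log|\Gamma|\log M+T(d+\log|\Gamma|))\big)
\]
arithmetic operations.
\end{theorem}
\begin{proof}
Let $\xi_\ell(b)$ be the largest modulus of the noise in entry $b$ among the $R+1$
copies of lattice $\ell$. Then $\|\xi_\ell\|_2\le\sqrt{R+1}\,\eta$ for at least $7L/8$
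indices. If $\bk$ has more than $L/2$ votes, \eqref{eq:A} follows from the median as
before. Otherwise $E_\bk=-u_\bk$. By Lemma~\ref{lem:loc}, every lattice with
$A_{\ell,\bk}<|u_\bk|/2$ votes for $\bk$, so \eqref{eq:A} again holds for at least
$L/2$ indices. The proof of Theorem~\ref{thm:main}(i) now applies unchanged.

The FFTs cost $\OO(RLM\log M)$. In each sweep, updating the residuals and generating
the votes costs $\OO(LM(d+R))$. Counting the votes in a search tree keyed by
$\bk\cdot\ba\bmod1$ costs $\OO(LM\log|\Gamma|)$. At most $2M$ frequencies have more
than $L/2$ votes, so the medians cost $\OO(dLM)$.
\end{proof}

If $N_\Gamma\lesssim s$, Bertrand's postulate provides an admissible $M\asymp s$. This
gives the last two rows of Table~\ref{tab}.

\section{Uniform reconstruction from small lattices}

When $M$ is smaller than $s$, a typical class contains many active frequencies, and
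medians no longer isolate single coefficients. Instead we prove a lower bound for
$\frac1L\sum_\ell\|H_\ell x\|_2^2$. As in the small-ball method \cite{Men}, no upper
bound is needed. We use Maurey's empirical method at several scales, as in
\cite{RV,HR}, together with unbiased collision statistics of the kind used in
distribution testing \cite{CDVV}.

\subsection{Reconstruction guarantee}

In this subsection $\lambda:=\lambda_M(18s)$, so that $\lambda\le18s<M\lambda$. Let
\[
\mathcal K:=\{x\in\C^\Gamma\colon\|x\|_2=1,\ \|x\|_1\le3\sqrt s\}.
\]
For $x\in\mathcal K$ we put $x^+:=|\Re x|+|\Im x|$, taken entrywise, and
\[
Y(\bz):=\|H_\bz x\|_2^2,\qquad Z(\bz):=\|H_\bz x^+\|_2^2 .
\]
Note that $Y\le Z\le2\|H_\bz|x|\|_2^2$. The first lemma explains why powers of $M$
appear.

\begin{lemma}\label{lem:mass}
For $x\in\mathcal K$ and $\bz$ uniform in $\F_M^d$ we have
$\EE\,[Y\,\mathbf 1_{\{Z\le4\lambda\}}]\ge1/4$.
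\end{lemma}
\begin{proof}
Write $\lambda=M^j$. Draw $\by_0,\dots,\by_j\in\F_M^d$ independently and uniformly.
For $c\in\F_M^{j+1}$ put $\bz_c:=\sum_ic_i\by_i$, which is uniform if $c\ne0$. Let
$D$ be the sum of $|x_\bk||x_{\bk'}|$ over the ordered pairs that alias for all of
the generating vectors $\by_0,\dots,\by_j$. Then $\EE D\le9s/(M\lambda)\le1/2$.

Let $p$ and $q$ have the coefficients $x$ and $|x|$. Orthogonality of characters gives
\[
\frac1{M\lambda}\sum_c|p(\bz_c/M)|^2\ge1-D,\qquad
\frac1{M\lambda}\sum_c|q(\bz_c/M)|^2=1+D .
\]
For $c\ne0$, keep only the $M$ multiples of $c$ in the second sum. By
\eqref{eq:pars}, this shows $Z(\bz_c)\le2\lambda(1+D)$. Again by \eqref{eq:pars},
\[
\frac1{M\lambda-1}\sum_{c\ne0}Y(\bz_c)
=\frac{|p(\boldsymbol0)|^2}M+\frac{M-1}{M(M\lambda-1)}\sum_{c\ne0}|p(\bz_c/M)|^2
\ge\frac1{2M\lambda}\sum_c|p(\bz_c/M)|^2 .
\]
Restricting to the event $D\le1$, we find that the expectation in the lemma is at
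least $\frac12\EE\max\{1-D,0\}\ge1/4$.
\end{proof}

The second lemma describes the level sets of $Y$ by a small family of sets that does
not depend on $x$.

\begin{lemma}\label{lem:cert}
Let $0<\mu\le4\lambda$ and $0<\beta\le1/2$. There is a family $\mathcal F$ of subsets
of $\F_M^d$ with
\[
\ln|\mathcal F|\le C\,\frac{\sqrt{s\lambda}}\mu\,\ln(1/\beta)\,\ln|\Gamma|
\]
and the following property. For each $x\in\mathcal K$ there is a random set
$A\in\mathcal F$ such that, for every fixed $\bz$,
\[
\PP(\bz\in A)\ge1-\beta\ \text{ if }Y(\bz)\ge\mu\text{ and }Z(\bz)\le4\lambda,\qquad
\PP(\bz\in A)\le\beta\ \text{ if }Y(\bz)\le\mu/4 .
\]
\end{lemma}
\begin{proof}
Put $B:=\sqrt{18s}\ge\|x^+\|_1$. Let the random vector $\zeta$ equal
$B\operatorname{sgn}(\Re x_\bk)e_\bk$ with probability $|\Re x_\bk|/B$ and
$\ii B\operatorname{sgn}(\Im x_\bk)e_\bk$ with probability $|\Im x_\bk|/B$, for
$\bk\in\Gamma$. With the remaining probability let it be zero. Then $\EE\zeta=x$ and
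$\EE|\zeta|=x^+$. The values of $\zeta$ lie in a set of $4|\Gamma|+1$ vectors that
does not depend on $x$.

Let $m:=\lceil7200B\sqrt{4\lambda}/\mu\rceil$. Since $B\sqrt{4\lambda}/\mu\ge1/2$, we
have $2\le m\le C\sqrt{s\lambda}/\mu$. From independent copies
$\zeta_1,\dots,\zeta_m$ define
\[
\tilde Y(\bz):=\frac1{m(m-1)}\sum_{i\ne i'}
\Re\langle H_\bz\zeta_i,H_\bz\zeta_{i'}\rangle,
\]
and define $\tilde Z(\bz)$ in the same way from the vectors $|\zeta_i|$. Fix $\bz$.
Then $\EE\tilde Y=Y$ and $\EE\tilde Z=Z$. Furthermore,
\begin{align*}
\EE|\langle H_\bz\zeta_1,H_\bz x\rangle|^2
&=B\sum_b(H_\bz x^+)(b)\,|(H_\bz x)(b)|^2\le B\sqrt Z\,Y,\\
\EE|\langle H_\bz\zeta_1,H_\bz\zeta_2\rangle|^2&=B^2Z .
\end{align*}
Two summands of $\tilde Y$ without a common index are independent. The covariance of
two summands with one or two common indices is bounded by the first or second line,
respectively. Counting such pairs gives, with $\theta:=B\sqrt Z/m$,
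\[
\operatorname{Var}\tilde Y\le\frac{4(m-2)B\sqrt Z\,Y+2B^2Z}{m(m-1)}
\le4\theta Y+4\theta^2 .
\]
The same calculation gives $\operatorname{Var}\tilde Z\le4\theta Z+4\theta^2$.

Consider $U:=\tilde Y-\frac\mu{16\lambda}\tilde Z$. Put $t:=Z/(4\lambda)$ and
$V:=Y+\mu(1+t)$. Then $\EE U=Y-\mu t/4$ and
$\theta\le\mu\sqrt t/7200\le V/14400$. Using $\mu\le4\lambda$, we bound the standard
deviation of $U$ by
\[
2\sqrt{\theta Y}+2\theta+\tfrac12\sqrt{\theta\mu t}+\tfrac12\theta
\le5\sqrt{\theta V}\le V/24 .
\]
If $Y\ge\mu$ and $t\le1$, then $\EE U-\mu/2\ge Y/4\ge V/12$. If $Y\le\mu/4$, then
$\mu/2-\EE U\ge\mu(1+t)/4\ge V/5$. By Chebyshev's inequality, the test $U\ge\mu/2$
therefore errs with probability at most $1/4$ in both cases.

Repeat the test independently $N$ times, where $N$ is the least odd integer with
$N\ge8\ln(1/\beta)$. Let $A$ be the set of all $\bz$ that pass a majority of the
tests. By Hoeffding's inequality, the error probability is at most
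$\e^{-N/8}\le\beta$. There are at most $(4|\Gamma|+1)^{mN}$ possible sets $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}(i)]
Let $\mathsf P$ be the uniform distribution on $\F_M^d$, and let $\mathsf P_L$ be the
empirical distribution of $\bz_1,\dots,\bz_L$. For a fixed set $A$ we have
\[
\EE\,\e^{-L\mathsf P_L(A)}=\big(1-(1-\e^{-1})\mathsf P(A)\big)^L
\le\e^{-L\mathsf P(A)/2}.
\]
By Markov's inequality,
\begin{equation}\label{eq:emp}
\mathsf P_L(A)\ge\mathsf P(A)/2-\beta
\end{equation}
fails with probability at most $\e^{-\beta L}$.

Let $\mu$ range over the integer powers of two in $[1/8,4\lambda]$. Their number
$\kappa$ satisfies $6\le\kappa\le6+\log_2\lambda$. Put $\beta_\mu:=1/(80\kappa\mu)$,
and let $\mathcal F_\mu$ be the family from Lemma~\ref{lem:cert}. We have
$\ln(1/\beta_\mu)\le C\ln(2\lambda)$ and $\mu\le C\sqrt{s\lambda}$. The assumption on
$L$ therefore ensures $\beta_\mu L\ge\ln|\mathcal F_\mu|+\ln(\kappa/\delta)$. With
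probability at least $1-\delta$, inequality \eqref{eq:emp} thus holds with
$\beta=\beta_\mu$ for all $\mu$ and all $A\in\mathcal F_\mu$.

Fix such generating vectors, and let $x\in\mathcal K$ be arbitrary. Averaging
\eqref{eq:emp} over the random set of Lemma~\ref{lem:cert} gives
\[
\mathsf P_L(Y>\mu/4)\ge\tfrac12\,\mathsf P(Y\ge\mu,\ Z\le4\lambda)
-\tfrac52\beta_\mu .
\]
We multiply by $\mu$ and sum. The levels $\mu<4Y$ sum to at most $8Y$. If
$Z\le4\lambda$, then $Y\le4\lambda$, and the levels $\mu\le Y$ sum to at least
$Y-1/8$. With Lemma~\ref{lem:mass} we obtain
\[
\frac8L\sum_{\ell=1}^L\|H_\ell x\|_2^2
\ge\frac12\Big(\frac14-\frac18\Big)-\frac1{32}=\frac1{32}.
\]

Now let $v$ be the coefficient vector of $\tilde p-p$. Both polynomials are feasible,
so $\frac1L\sum_\ell\|H_\ell v\|_2^2\le4\eta^2$ by \eqref{eq:pars}. If
$\|v\|_1\le3\sqrt s\|v\|_2$, the last display gives $\|v\|_2\le32\eta$. Otherwise let
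$I$ attain $\sigma_s(p)$. Minimality of $\tilde p$ implies
$\|v_{\Gamma\setminus I}\|_1\le\|v_I\|_1+2\sigma_s(p)$, and hence
\[
3\sqrt s\,\|v\|_2<\|v\|_1\le2\sqrt s\,\|v\|_2+2\sigma_s(p).
\]
This gives $\|v\|_2\le2\sigma_s(p)/\sqrt s$.
\end{proof}

\subsection{A lower bound for arbitrary generating vectors}

Most lattices see a polynomial only at the origin if its coefficients are constant on
the cosets of a subspace. The remaining lattices must then satisfy a square root bound
of their own.

\begin{proof}[Proof of Theorem~\ref{thm:stair}(ii)]
Identify $\Gamma$ with $\F_M^d$. Put $j:=\lfloor\log_Ms\rfloor$, $\lambda:=M^j$,
$d':=d-j$ and $\varepsilon:=K\sqrt{\lambda/s}$. Since $s<M\lambda$, we have
$\varepsilon\ge1/M$. We may assume that $d'\ge2$, that the origin is a node, and that
all $\bz_\ell$ are nonzero.

For a uniformly random subspace $U$ of dimension $j$, a fixed nonzero vector lies in
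$U^\perp$ with probability at most $1/\lambda$. So we can fix $U$ such that only
$L'\le L/\lambda$ of the generating vectors lie in $U^\perp$. It suffices to prove
\begin{equation}\label{eq:goal}
L'\ge\frac{d'-1}{6\varepsilon}.
\end{equation}

Let $\mathcal X\subset U^\perp$ consist of $\boldsymbol0$ and the lines spanned by
these $L'$ vectors. Let $\mathcal N$ be the space of all $v\colon\F_M^d/U\to\C$ with
\[
\sum_{\bk\in\F_M^d/U}v_\bk\,\e^{2\pi\ii\bk\cdot\by/M}=0\qquad
\text{for all }\by\in\mathcal X .
\]
Regard $v\in\mathcal N$ as a coefficient vector on $\Gamma$ that is constant on
cosets. Its polynomial vanishes at $\by/M$ for $\by\in\mathcal X$ and for
$\by\notin U^\perp$, hence at all nodes.

If $L'<d'$, some nonzero coset $\bk$ annihilates $\mathcal X$. The indicator vectors
of $U$ and $\bk+U$ then define distinct $s$-sparse polynomials with equal samples,
which is impossible. Thus $L'\ge d'$, and this proves \eqref{eq:goal} for
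$\varepsilon>1/4$.

Let $\varepsilon\le1/4$. For $v\in\mathcal N$, the coefficient vectors
$v_{\boldsymbol0}\mathbf 1_U$ and $v_{\boldsymbol0}\mathbf 1_U-v$ give equal samples.
The first is $s$-sparse and must be returned. Applying \eqref{eq:l2l1} to the second
yields
\[
\sqrt\lambda\,|v_{\boldsymbol0}|
\le\frac{K\lambda}{\sqrt s}\sum_{\bk\ne\boldsymbol0}|v_\bk|,
\qquad\text{that is,}\qquad
|v_{\boldsymbol0}|\le\varepsilon\sum_{\bk\ne\boldsymbol0}|v_\bk|,
\]
where the sums run over cosets. By the Hahn--Banach theorem there is a function $g$ on
$\F_M^d/U$ with $g(\boldsymbol0)=1$, with $|g(\bk)|\le\varepsilon$ for
$\bk\ne\boldsymbol0$, and with $\sum_\bk g(\bk)v_\bk=0$ for all $v\in\mathcal N$. The
last condition means that
$g(\bk)=\sum_{\by\in\mathcal X}\phi_\by\e^{2\pi\ii\bk\cdot\by/M}$ for suitable numbers
$\phi_\by$.

For a subspace $F\subset U^\perp$ put
$\Phi(F):=\Re\sum_{\by\in\mathcal X\cap F}\phi_\by$. This is the mean of $\Re g$ over
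the annihilator of $F$. Hence $\Phi(U^\perp)=1$, while every proper subspace $F$
satisfies
\[
-\varepsilon\le\Phi(F)\le\varepsilon+1/M\le2\varepsilon\le1/2 .
\]
For proper $F$, consider the distinct subspaces $F':=F+\F_M\bz_\ell$ with
$\bz_\ell\in U^\perp\setminus F$. There are at most $L'$ of them. They intersect
pairwise in $F$ and cover $\mathcal X\setminus F$. The increments $\Phi(F')-\Phi(F)$
therefore sum to $1-\Phi(F)\ge1/2$, and one of them is at least $1/(2L')$.

Start from $F=\{\boldsymbol0\}$ and take $d'-1$ such steps. The final subspace is
still proper, so $(d'-1)/(2L')\le3\varepsilon$. This is \eqref{eq:goal}.
\end{proof}

\end{document}
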